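# Location–scale models for conditional quantiles at several horizons: impossibility theorems and a Cauchy exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-period Value-at-Risk is often computed as if the multi-period loss were a predictable location plus a predictable scale times an independent residual. We ask when this can be exactly true under time-varying volatility, without specifying the volatility equation.

We first consider geometrically ergodic Markov models with a constant or ARMA-type mean whose long-run response is nonzero. If the losses have a finite moment of some order above two, but not of all orders, the representation holds for at most finitely many holding periods.

We then consider arbitrary stationary heteroscedastic location–scale models with trivial remote past, assuming no moments. If the representation holds for every nonnegatively weighted sum of future losses, the innovation is stable. Every stable law occurs when exogenous covariates are allowed. Without covariates, an innovation with a moment of order 1/2 must be Cauchy, and we characterize the resulting models. Those of order one are exactly the models whose location and scale are the real and imaginary boundary values of a Pick function. Their Value-at-Risk at every horizon is obtained by iterating that function.

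## 1 Introduction

A standard way to estimate an extreme conditional quantile of a loss $Y_t$ is to write

$$Y_t=\mu_t+\sigma_tZ_t, \tag{1.1}$$

filter out $\mu_t$ and $\sigma_t$, and fit a tail to the residuals. McNeil and Frey [14] use an AR-GARCH filter. Mwita [16] takes $\mu_t$ and $\sigma_t$ to be nonparametric quantile functionals, so that no moments are needed. Asymptotic theory for a nonparametric filter is given by Martins-Filho, Yao and Torero [12].

Risk has to be reported for longer horizons as well, and [16] proposes two extensions. One rescales the one-period quantile by a conditional version of the $\alpha$-root of time rule of Danielsson and de Vries [2]. The other fits (1.1) afresh to the $T$-period loss, with a new location, scale and residual law ([16], (4.6.3.4) and (5.4.0.4)). Both treat the shape of the multi-period forecast distribution as independent of the state of the market. This paper asks whether any heteroscedastic model has that property.

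For particular models the answer is known to be negative. Drost and Nijman [3] showed that independence of the rescaled GARCH innovations is not in general preserved by temporal aggregation. They, and Meddahi and Renault [15], obtain closed classes by retaining only second-order structure, which does not determine quantiles. Wong and So [20] compute conditional moments of aggregated GARCH returns. Brummelhuis and Guégan [1] disprove the square-root rule for GARCH(1,1) by tail asymptotics. These results use a specified volatility dynamics. They leave open whether some other choice of $\mu_t$, $\sigma_t$ and $Z_t$ would work.

Section 2 treats ordinary holding periods in geometrically ergodic models with linear mean and tail index above two. Sections 3 and 4 allow arbitrary location, scale and memory, together with positions whose size changes over time. Section 5 describes the Cauchy models that survive. All results concern exact representations at all probability levels, conditionally on the full past. They do not measure the error of an approximate one.

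### 1.1 Model definition

**Conditions 1.1**

(A1) The sequence $(Y_t,E_t)$ is strictly stationary and generates the filtration $\mathcal F_t$. Here $E_t$ is a vector of exogenous covariates, possibly absent. Equation (1.1) holds, where $\mu_t$ and $\sigma_t>0$ are fixed measurable functions of the observations before time $t$. The innovation $Z_t\sim Z$ is nondegenerate and independent of $\mathcal F_{t-1}$.

(A2) $\sigma_t$ is not almost surely constant.

(A3) The remote past $\bigcap_t\mathcal F_t$ is trivial.

(A4) The sequence is strongly mixing. With $S_T=Y_1+\dots+Y_T$, the variables $(S_{T_n}-a_n)/b_n$ have a nondegenerate limit law for some $T_n\to\infty$, $a_n$ and $b_n\to\infty$.

Condition (A3) follows from strong mixing. It also holds for every causal function of an iid sequence. Condition (A4) is used only where stated.

### 1.2 Concepts and definitions

A *schedule* is a nonzero vector $w=(w_1,\dots,w_T)$ with $w_j\ge0$, where trailing zeros are ignored. Holding $w_j$ units in period $t+j$ gives the loss
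$$L_t(w)=\sum_jw_jY_{t+j}.$$
A *liquidation schedule* has $w_1\ge w_2\ge\cdots$. It describes a position that is sold off in lots.

**Definition 1.1** The model *closes at* $w$ if $L_0(w)=m(w)+s(w)W(w)$, where $m(w)$ and $s(w)>0$ are $\mathcal F_0$-measurable and $W(w)$ is independent of $\mathcal F_0$. It is *horizon consistent* if it closes at every schedule.

Closure says that the conditional Value-at-Risk of $L_0(w)$ equals $m(w)+s(w)q_\varphi(w)$ at every level $\varphi$, with $q_\varphi(w)$ nonrandom. The law of $W(w)$ may depend on $w$ in any way.

Two laws have the same *type* if one is an increasing affine image of the other. We use Khinchin's convergence of types theorem repeatedly. If two sequences of laws have the same type term by term, and both have nondegenerate weak limits, then the affine maps converge and the limits have the same type.

We write $\widehat g(u)=\int e^{iuy}g(y)\,dy$. The letter $C$ denotes a generic constant.

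## 2 Holding periods under heavy tails

This section concerns the sums $S_T$ only, and does not use Conditions 1.1. Let $X_t$ be a stationary Markov chain with kernel $P$, marginal law $\pi$ and natural filtration $\mathcal F_t$. Let $Y_t=y(X_t)$.

**Conditions 2.1**

(B1) There are $\mathsf V\ge1$ with $\pi(\mathsf V)<\infty$ and $\rho<1$ such that $|P^ng-\pi(g)|\le C\rho^n\mathsf V$ whenever $|g|\le\mathsf V$.

(B2) $E|Y_0|^p$ is finite for some $p>2$ and infinite for some larger $p$.

(B3) With $e_t=Y_t-E[Y_t|\mathcal F_{t-1}]$, we have $Y_t=\bar\mu+\sum_{j\ge0}b_je_{t-j}$, where $|b_j|\le C\rho^j$ and $B=\sum_jb_j\neq0$.

(B4) The function $v(x)=\operatorname{var}(Y_1|X_0=x)$ is not $\pi$-a.e. constant.

These conditions cover stationary invertible ARMA models with GARCH, threshold GARCH or nonparametric ARCH errors, whenever the model is geometrically ergodic with tail index in $(2,\infty)$.

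We use the following spectral expansion (Hervé and Pène [6], Sections 4 and 10). Put $\chi_T(u,x)=E[e^{iuS_T}|X_0=x]$. Under (B1), for integrable $y$, there are $u_0>0$, $\kappa\in(0,1)$ and functions $\lambda,h$ such that $\lambda(u)\to1$ as $u\to0$ and

$$\sup_{|u|\le u_0}|\chi_T(u,x)-\lambda(u)^Th(u,x)|\le C\mathsf V(x)\kappa^T. \tag{2.1}$$

### 2.1 The conditional variance

**Lemma 2.1** *Under (B1)–(B4) there are $\eta<1$ and a function $A$, not a.e. constant, such that for a.e. $x$*
$$\operatorname{var}(S_T|X_0=x)=B^2\pi(v)\,(T+A(x))+O(\eta^T).$$

**Proof of lemma 2.1.** We have $v\in L^{p/2}(\pi)$ for some $p>2$. Truncating $v$ at $\rho^{-t/2}$ and applying (B1) shows that $P^tv-\pi(v)$ decays geometrically in $L^1(\pi)$, and hence also almost everywhere. The sum $H=\sum_{t\ge0}(P^tv-\pi(v))$ satisfies $H-PH=v-\pi(v)$, so it is not constant.

With $B_k=b_0+\dots+b_k$, orthogonality of the $e_t$ gives
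$$\operatorname{var}(S_T|X_0=x)=\sum_{t=1}^TB_{T-t}^2P^{t-1}v(x)=B^2\pi(v)T+\text{const}+B^2H(x)+O(\eta^T).\qquad\square$$

### 2.2 Failure of closure

**Theorem 2.1** *Under (B1)–(B4), there are only finitely many $T$ for which $S_T=m_T+s_TW_T$ with $m_T$ and $s_T>0$ being $\mathcal F_0$-measurable and $W_T$ independent of $\mathcal F_0$.*

**Proof of theorem 2.1.** Take $\bar\mu=0$, and suppose the representation holds for infinitely many $T$. Choose $x_1,x_2$ outside all exceptional null sets so that the values $A_j=A(x_j)$ differ. Put
$$\bar A=(A_1+A_2)/2,\qquad d=(A_1-A_2)/2 .$$
Let $e^{2\delta}$ be the ratio of the conditional standard deviations of $S_T$ at $x_1$ and $x_2$. Along our sequence of horizons, closure and lemma 2.1 give

$$|\chi_T(u,x_1)|=|\chi_T(e^{2\delta}u,x_2)|,\qquad T+\bar A=d\coth2\delta+O(T^2\eta^T). \tag{2.2}$$

In particular $\delta\sim d/(2T)$.

*Step 1: a differential equation.* Shrink $u_0$ so that $|\lambda|\ge\sqrt\kappa$. Then $h=\lambda^{-T}\chi_T+O(\kappa^{T/2})$, so $h(u,x_j)\to1$ as $u\to0$. Shrink $u_0$ again so that $1/2\le|h(u,x_j)|\le2$. For $r\le\log u_0$ define
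$$\ell(r)=-\log|\lambda(e^r)|,\qquad g_j(r)=-\log|h(e^r,x_j)|.$$
By (2.1), uniformly in $r$,
$$-\log|\chi_T(e^r,x_j)|=T\ell(r)+g_j(r)+O(\kappa^{T/2}).$$
Hence $\ell\ge0$, and $\ell,g_1,g_2$ are continuous and vanish at $-\infty$.

Put $G_j=g_j-\bar A\ell$. By (2.2), locally uniformly in $r<\log u_0$,
$$d\coth(2\delta)\{\ell(r+\delta)-\ell(r-\delta)\}+G_2(r+\delta)-G_1(r-\delta)=O(\delta^3).$$
Integrate against a test function and expand in $\delta$, using $\coth2\delta=1/(2\delta)+2\delta/3+O(\delta^3)$. The coefficients of $1$, $\delta$ and $\delta^2$ must vanish. In the sense of distributions,
$$G_1-G_2=d\ell',\qquad (G_1+G_2)'=0,\qquad d\left(\tfrac43\ell'+\tfrac16\ell'''\right)=\tfrac12(G_1-G_2)''.$$
It follows that $\ell'''=4\ell'$. The limits at $-\infty$ force $\ell=Ke^{2r}$ with $K\ge0$, and then $g_1=A_1\ell$. By (2.1), for all large $T$,

$$|\chi_T(u,x_1)|^2=e^{-2K(T+A_1)u^2}+O(\kappa^T),\qquad |u|\le u_0. \tag{2.3}$$

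*Step 2: all moments are finite.* Work under the law $P_{x_1}$ of the chain started at $x_1$. Let $S_T'$ be an independent copy of $S_T$. Let $\xi$ be an independent variable with a Schwartz density whose Fourier transform is supported in $[-u_0,u_0]$.

By (2.3) and Fourier inversion, the density of $S_T-S_T'+\xi$ is uniformly within $O(\kappa^T)$ of the density of $N_T+\xi$, where $N_T$ is centred normal with variance $O(T)$. Integrating over $[-T,T]$ gives
$$P_{x_1}(|S_T-S_T'+\xi|>T)=O(T^{-N})\quad\text{for every }N.$$
By the ergodic theorem, $|S_T'-\xi|\le T$ with probability at least $1/2$ for large $T$. Independence then gives $P_{x_1}(|S_T|>2T)=O(T^{-N})$, and so $P_{x_1}(|Y_T|>4T)=O(T^{-N})$.

By (B1), the stationary probability $P(|Y_0|>4T)$ differs from this by $O(\rho^T)$. Thus $Y_0$ has all moments, contrary to (B2). $\square$

### 2.3 Conclusion

Under Conditions 2.1, a location–scale model for the $T$-period loss is misspecified for every large $T$, however its location, scale and residual law are chosen.

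## 3 Schedules and stable innovations

We now drop the Markov, linear mean and moment assumptions.

**Condition (H)** (A1)–(A3) hold, and at least one of the following is true:

- the model is horizon consistent;
- (A4) holds and the model closes at every liquidation schedule.

Let $\mathcal W$ be the corresponding class of schedules. All conditional laws below are nondegenerate, because the last innovation in a schedule has a positive coefficient.

### 3.1 The type of the residuals

**Lemma 3.1** *Under (H) there is a nondegenerate law, that of $V$ say, with the following property. If $w\in\mathcal W$ and $s(w)$ is not a.s. constant, then $V$ is stable and $W(w)$ has the type of $V$.*

**Proof of lemma 3.1.** In the first case of (H) put $V_n=Y_n$. In the second put $V_n=(S_{T_n}-a_n)/b_n$. Let $V$ have the limit law. For all $k$ and $u$,

$$E[e^{iuV_n}|\mathcal F_k]\to Ee^{iuV}\quad\text{in }L^1. \tag{3.1}$$

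In the first case this follows from stationarity, (A3) and reverse martingale convergence. In the second, any fixed number of initial summands can be dropped from $V_n$, and strong mixing applies to the rest.

Fix $\lambda>0$. Up to an additive constant, $L_0(w)+\lambda V_n$ is the loss on a schedule in $\mathcal W$. Its conditional laws given $\mathcal F_0$ therefore share one type.

By (3.1) and Fubini's theorem, along a subsequence the conditional characteristic functions converge for almost every past and almost every $u$. Hence the conditional laws converge weakly to those of $m+sW+\lambda V$. Here $m=m(w)$ and $s=s(w)$ are fixed by the past, and $W=W(w)$ and $V$ are independent. By convergence of types, $sW+\lambda V$ has the same type for all positive $s$ in the support of $s(w)$.

Let $c<1$ be the ratio of two such points. Then $W+\lambda V$ and $W+c\lambda V$ have the same type for every $\lambda>0$. So do all the variables $W+c^k\lambda V$, $k\in\mathbb Z$. Letting $k\to\infty$ shows that this is the type of $W$. Letting $k\to-\infty$ and rescaling shows that it is the type of $V$. Thus every positive combination of two independent copies of $V$ has the type of $V$, which is the definition of stability. $\square$

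**Lemma 3.2** *Under (H), for each $w\in\mathcal W$ the scale $s(1,\varepsilon w)$ is nonconstant for all small $\varepsilon>0$.*

**Proof of lemma 3.2.** For small $\varepsilon$ we have $(1,\varepsilon w)\in\mathcal W$. Suppose the scale is constant along a sequence $\varepsilon_n\to0$. Then the conditional laws of $Y_1+\varepsilon_nL_1(w)$ for different pasts are translates of each other. So are their limits, the conditional laws of $Y_1$. This contradicts (A2). $\square$

**Theorem 3.1** *Under (H), $Z$ is stable. Conversely, every nondegenerate stable law is the innovation law of a horizon consistent model with covariates satisfying (A1)–(A4).*

**Proof of theorem 3.1.** For the first claim apply lemma 3.1 to $w=(1)$.

For the converse, let $\Lambda$ be a two-sided Lévy process with unit increments distributed as $Z$. Let $\tau_t$ be iid, uniform on $\{0,1/2\}$ and independent of $\Lambda$. Put
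$$Y_t=\Lambda_t-\Lambda_{t-1},\qquad E_t=(\tau_t,\ \Lambda_{t+\tau_t}-\Lambda_t).$$
This sequence is 1-dependent. Given $\mathcal F_0$, each $L_0(w)$ is a known quantity plus a positive combination of independent increments of $\Lambda$. It therefore has the type of $Z$. If $\alpha$ is the index of $Z$, then $\sigma_1=(1-\tau_0)^{1/\alpha}$, which is not constant. $\square$

### 3.2 Why unequal weights are needed

Take any iid $Z_t$, put $E_t=Z_t$, and let $\sigma_t=g(Z_{t-1})$ with $g$ positive, bounded and not a.s. constant. Define
$$Y_t=(1-\sigma_{t-1})Z_{t-1}+\sigma_tZ_t.$$
For $T\ge2$,
$$S_T=(1-\sigma_0)Z_0+\{Z_1+\dots+Z_{T-1}+g(Z_{T-1})Z_T\},$$
and the expression in braces is independent of $\mathcal F_0$. This model closes at every holding period, whatever the law of $Z$. So theorem 3.1 fails if only equal weights are considered, and (B3) cannot be dropped from theorem 2.1.

### 3.3 Conclusion

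When covariates are allowed, stability is exactly the restriction that horizon consistency places on the innovation of a heteroscedastic model.

## 4 Models driven by their own past

In this section there are no covariates. Given $\mathcal F_0$, every forecast made at time 1 is then a function of $Y_1$.

### 4.1 Perturbations of a stable variable

Normalize a stable $Z$ of index $\alpha$ so that $Ee^{iuZ}=e^{-\psi(u)}$ for $u\ge0$, where
$$\psi(u)=cu^\alpha\ \text{ with }\operatorname{Re}c=1\quad(\alpha\ne1),\qquad \psi(u)=u+i\beta u\log u\quad(\alpha=1).$$
The laws of this type are the laws $\mathrm{St}(a,r)$, $r>0$, with characteristic function $e^{iua-r\psi(u)}$ for $u\ge0$. We also allow the point masses $r=0$.

For $\alpha<2$ we use these standard facts (Zolotarev [21]):

- The tails are $O(y^{-\alpha})$, and the density is smooth and bounded.
- If $\alpha<1$, then $|\arg c|\le\alpha\pi/2$.
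- The density is positive on $\mathbb R$, unless $\alpha<1$ and $\arg c=\mp\alpha\pi/2$. In that case it is positive exactly on an open right or left half-line, respectively.

Let $U\sim\mathrm{St}(a(0),r(0))$ with $r(0)>0$, and let $f$ be its density.

**Definition 4.1** A random variable $V$ is a *perturbation* of $U$ if

- given $U=y$, it has a law $\mathrm{St}(A(y),R(y))$, and
- $U+\varepsilon V$ has a law $\mathrm{St}(a(\varepsilon),r(\varepsilon))$ for all small $\varepsilon\ge0$.

The functions $A$ and $R$ are merely measurable, and only a one-sided interval of projections of $(U,V)$ is controlled. Results on vectors all of whose projections are stable ([18], Section 2.1, and Marcus [11]) therefore do not apply. We rely instead on the principle that distributions whose Fourier transforms decay in the same direction can be multiplied (Hörmander [7], Section 8.2).

Let $\alpha<2$ and fix $\gamma$ with $\alpha/2<\gamma<\min(\alpha,1)$. For $v>0$ put
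$$g_v=e^{ivA-\psi(v)R},\qquad k(u)=e^{-r(0)u_+^\alpha/3},$$
$$\Theta(u,v)=iu\{a(v/u)-a(0)\}-\psi(u)\{r(v/u)-r(0)\}.$$

**Lemma 4.1** *Let $\alpha<2$ and let $V$ be a perturbation. There is $\varepsilon_1>0$ such that the following hold for small $v$ and $v'$.*

*(a) $P(|V|>y)\le Cy^{-\alpha}$, and $a$ and $r$ are $\gamma$-Hölder on $[0,\varepsilon_1]$.*

*(b) For all real $u$, $|\widehat{f(g_v-1)}(u)|\le Cv^\gamma k(u)$. For $u\ge v/\varepsilon_1$,*
$$|\widehat{f(g_v-1)}(u)-\widehat f(u)\Theta(u,v)|\le Cv^{2\gamma}k(u).$$

*(c) If $g'$ belongs to a second perturbation, the Fourier transform of $f^2(g_v-1)(g'_{v'}-1)$ is bounded by $C(vv')^\gamma(1+|u|)$.*

**Proof of lemma 4.1.** The variable $V$ is a linear combination of two stable variables. This gives the tail bound, and hence $E|e^{ivV}-1|\le Cv^\gamma$.

It follows that $Ee^{i(U+\varepsilon V)}=e^{ia(\varepsilon)-r(\varepsilon)\psi(1)}$ is $\gamma$-Hölder in $\varepsilon$. By convergence of types, $a$ and $r$ are continuous near $0$. Taking logarithms and using $\operatorname{Re}\psi(1)=1$ proves (a). Choose $\varepsilon_1$ so small that also $r\ge r(0)/2$ on $[0,\varepsilon_1]$.

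For $u\ge v/\varepsilon_1$,
$$\widehat{fg_v}(u)=Ee^{iuU+ivV}=\widehat f(u)e^{\Theta(u,v)}.$$
Here $|\Theta|\le C(v/u)^\gamma(u+|\psi(u)|)\le Cv^\gamma(1+u^2)$. Moreover $|\widehat fe^{t\Theta}|\le e^{-r(0)u^\alpha/2}$ for $0\le t\le1$. Taylor's formula gives (b) in this range. For $u<v/\varepsilon_1$, use $\|f(g_v-1)\|_1\le Cv^\gamma$.

For (c), both factors $f(g_v-1)$ and $f(g'_{v'}-1)$ lie in $L^2$. The transform of their product is a constant times the convolution of their transforms. Now apply (b) and $\int k(t)k(u-t)\,dt\le C(1+|u|)$. $\square$

For four objects write $[x]=x_1+x_2-x_3-x_4$. We consider perturbations $V_1,\dots,V_4$ of $U$ in two cases.

- *Case I:* $\alpha\notin\{1,2\}$ and $(V_1,\dots,V_4)=(2V,0,V,V)$. Then $[A]=0$ and $[R]=(2^\alpha-2)R$. Put $D=-c[R]$.
- *Case II:* $\alpha=1$, $\beta\neq0$ and $[V]=0$. Put $D=i[A]$.

In both cases let $p(\varepsilon)=\varepsilon^{-\alpha}[r(\varepsilon)]$ and $q(\varepsilon)=\varepsilon^{-\alpha}[a(\varepsilon)]$.

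**Lemma 4.2** *In both cases $Df$ is integrable, the limits*
$$p_*=\lim_{v\downarrow0}\int_1^2p(v/u)\,du,\qquad q_*=\lim_{v\downarrow0}\int_1^2q(v/u)\,du$$
*exist, and*
$$\widehat{Df}(u)=\widehat f(u)\,u^{-\alpha}\{iq_*u-p_*\psi(u)\},\qquad u>0. \tag{4.1}$$

**Proof of lemma 4.2.** Put $h_v=v^{-\alpha}f[g_v]$. Since $[V]=0$, Taylor's formula and the tail bound give
$$\|h_v\|_1\le Cv^{-\alpha}\sum_jE\min(1,v^2V_j^2)\le C.$$
At each point, $[g_v]=iv[A]-\psi(v)[R]+o(v^\alpha)$. In Case II, Fatou's lemma forces $[R]=0$ a.e., because $|\psi(v)|/v\to\infty$. So in both cases
$$iv[A]-\psi(v)[R]=v^\alpha D,$$
and Fatou's lemma gives $Df\in L^1$.

Suppress the index $v$ on the four functions $g_j$ and write
$$[g]=(g_1g_2-g_3g_4)-(g_1-1)(g_2-1)+(g_3-1)(g_4-1).$$
The exponents of $g_1g_2$ and $g_3g_4$ have nonpositive real parts and differ by $v^\alpha D$. By dominated convergence, $v^{-\alpha}f(g_1g_2-g_3g_4)\to Df$ in $L^1$.

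If $\vartheta\in C_c^\infty(\{f>0\})$, then $\vartheta/f$ is a Schwartz function. By lemma 4.1(c), the other two terms contribute $O(v^{2\gamma-\alpha})=o(1)$ to $\int\vartheta h_v$. Hence every weak* limit point of $h_v\,dy$ equals $Df\,dy$, plus possibly an atom at the endpoint of $\{f>0\}$.

On the other hand, lemma 4.1(b) gives, for $u\ge v/\varepsilon_1$,

$$\widehat h_v(u)=\widehat f(u)u^{-\alpha}\{iu\,q(v/u)-\psi(u)p(v/u)\}+O(v^{2\gamma-\alpha}k(u)). \tag{4.2}$$

Taking $u=1$ shows that $p$ and $q$ are bounded near $0$. Therefore $|\widehat h_v(u)|\le Ck(u)$ for $u\ge1$. The transform of a limit point obeys the same bound, so the Riemann–Lebesgue lemma excludes an atom. Thus $\widehat h_v\to\widehat{Df}$ weakly, that is, against every integrable function of $u$.

Divide (4.2) by $\widehat f$ and take real parts. On compact subsets of $(0,\infty)$, the functions $u\mapsto p(v/u)$ converge weakly to a continuous limit. Replacing $v$ by a multiple of $v$ shows that this limit is invariant under dilations of $u$. It is therefore a constant $p_*$. Imaginary parts now give the same conclusion for $q$, and (4.1) follows. $\square$

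**Lemma 4.3** *(a) In Case I with $\alpha>1/2$, we have $R(U)=p_*/(2^\alpha-2)$ a.s.*

*(b) In Case II, $[A](U)=q_*$ a.s.*

*(c) If $\alpha=2$ and $V$ is a perturbation, then $r(\varepsilon)=r_0+r_1\varepsilon+r_2\varepsilon^2$ and $R(U)=r_2-r_1^2/(4r_0)$ a.s.*

**Proof of lemma 4.3.** A real integrable function is determined by its transform on $u>0$. So in (a) it suffices to show $q_*=0$, and in (b) that $p_*=0$. The left side of (4.1) is bounded as $u\downarrow0$. This proves (b), and (a) for $\alpha>1$.

Let $1/2<\alpha<1$. Letting $u\downarrow0$ gives $p_*=\int[R]f$. If $p_*=0$, then $R=0$ and we are done. Otherwise $[R]f/p_*$ is a probability density with characteristic function
$$\widehat f(u)(1-bu^{1-\alpha})=1-bu^{1-\alpha}+o(u^{1-\alpha}),\qquad b=iq_*/(cp_*).$$
The expansion uses $1-\alpha<\alpha$.

Suppose $b\neq0$. Passing to normalized iid sums shows that $e^{-bu^{1-\alpha}}$ is a stable characteristic function, so $|\arg b|\le(1-\alpha)\pi/2$. But $bc$ is purely imaginary and $|\arg c|\le\alpha\pi/2$. Both bounds must therefore be equalities, with the same sign.

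After a reflection if necessary, $U$ is bounded below and $bu^{1-\alpha}=|b|(-iu)^{1-\alpha}$. Analytic continuation to $u=i\lambda$ shows that our probability density has Laplace transform
$$Ee^{-\lambda U}\,(1-|b|\lambda^{1-\alpha}).$$
This is negative for large $\lambda$, which is impossible. Hence $q_*=0$.

For (c), the pair $(U,V)$ has a finite moment generating function. The cumulants of $U+\varepsilon V$ of order three and higher are polynomials in $\varepsilon$ that vanish on an interval. So $(U,V)$ is jointly normal, and the formula is the usual one for the conditional variance. $\square$

### 4.2 Identification of the innovation law

**Theorem 4.1** *Suppose (H) holds and there are no covariates. Then $Z$ is Cauchy or is stable with index at most $1/2$. In particular $E|Z|=\infty$, and if $E|Z|^{1/2}<\infty$ then $Z$ is Cauchy.*

**Proof of theorem 4.1.** By theorem 3.1, $Z$ is stable. Let $\mathcal D$ be the set of $w\in\mathcal W$ for which $W(w)$ has the type of $Z$, together with the zero vector. For $w\in\mathcal D$, write $\mathrm{St}(a_t(w),r_t(w))$ for the law of $L_t(w)$ given $\mathcal F_t$.

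The set $\mathcal D$ contains $(1)$ and is closed under positive multiples. By lemmas 3.1 and 3.2, if $w\in\mathcal D$ then $(1,\varepsilon w)\in\mathcal D$ for all small $\varepsilon$.

Condition on $\mathcal F_0$. For almost every past, $V=L_1(w)$ is then a perturbation of $U=Y_1$, with
$$A(U)=a_1(w),\quad R(U)=r_1(w),\quad a(\varepsilon)=a_0(1,\varepsilon w),\quad r(\varepsilon)=r_0(1,\varepsilon w).$$
One null set serves for all small $\varepsilon$: treat rational $\varepsilon$ first and use convergence of types. The absence of covariates is used here, since it makes $a_1(w)$ and $r_1(w)$ functions of $U$.

Suppose $\alpha>1/2$ and $Z$ is not Cauchy. We construct $\sigma$-fields $\mathcal G_t\subset\mathcal F_t$, shifts of one another, such that $\sigma_1$ is $\mathcal G_0$-measurable and $\mathcal G_1\subset\mathcal G_0$ up to null sets.

If $\alpha\neq1$, let $\mathcal G_t$ be generated by the $r_t(w)$, $w\in\mathcal D$. Then $\sigma_1^\alpha=r_0(1)$. Lemma 4.3(a) or (c) expresses $r_1(w)$ measurably through the continuous function $\varepsilon\mapsto r_0(1,\varepsilon w)$ near $0$. Hence $\mathcal G_1\subset\mathcal G_0$.

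If $\alpha=1$ and $\beta\ne0$, let $\mathcal G_t$ be generated by the brackets $[a_t(w)]$, taken over all quadruples in $\mathcal D$ with $[w]=0$. One of these brackets at time $0$ is
$$a_0(2)-2a_0(1)=-2\beta\sigma_1\log2 .$$
If $[w]=0$, then also $[(1,\varepsilon w)]=0$. By lemma 4.3(b), $[a_1(w)]$ is a limit of averages of $\varepsilon^{-1}[a_0(1,\varepsilon w)]$. Again $\mathcal G_1\subset\mathcal G_0$.

By stationarity, $\mathcal G_0\subset\mathcal G_{-n}\subset\mathcal F_{-n}$ for every $n$. Condition (A3) then makes $\sigma_1$ constant, contrary to (A2). $\square$

### 4.3 Conclusion

Under (A1)–(A3), no model driven by its own past with an integrable innovation is horizon consistent. Under (A4), liquidation schedules already reveal the failure. We have not decided whether stable laws of index at most $1/2$ can actually occur in theorem 4.1.

## 5 The Cauchy models

This section characterizes the horizon consistent models with Cauchy innovations and computes their quantiles.

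Let $\mathbb H$ be the upper half-plane. As in McCullagh [13], $\mathrm C(\zeta)$ denotes the Cauchy law with location $\operatorname{Re}\zeta$ and scale $\operatorname{Im}\zeta$. Its characteristic function is $e^{iu\zeta}$ for $u\ge0$.

A *Pick function* is holomorphic on $\mathbb H$ with nonnegative imaginary part. We identify it with its a.e. boundary function. It has the form $F_0(z)+bz$, where $b\ge0$ and $F_0$ is a Pick function of *slope zero*, meaning that $F_0(z)=o(|z|)$ nontangentially at infinity. A nonzero Pick function $F$ is outer, so that $E\log|F(U)|=\log|F(\zeta)|$ for $U\sim\mathrm C(\zeta)$. See Garnett [5].

Poisson's formula gives, for Pick $F$ and $U\sim\mathrm C(\zeta)$,

$$Ee^{iuF(U)}=e^{iuF(\zeta)},\qquad u\ge0. \tag{5.1}$$

This identity is classical. It underlies the Cauchy-preserving maps of Pitman and Williams [17] and Letac [9]. Related constructions are the Markov chains of Letac and Malouche [10] and the Hardy martingales of Garling [4]. Our task is to show that horizon consistency forces this structure.

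### 5.1 Analyticity of the forecasts

**Lemma 5.1** *If $V$ is a perturbation of a Cauchy variable $U$, then $F=A+iR$ equals $F_0(y)+by$ a.e., where $F_0$ is a Pick function of slope zero and $b\in\mathbb R$.*

**Proof of lemma 5.1.** Take $U\sim\mathrm C(i)$ and $\gamma=9/10$. Put $\theta(\varepsilon)=a(\varepsilon)+i(r(\varepsilon)-1)$. Then $g_v=e^{ivF}$ and $\Theta=iu\theta(v/u)$.

*Step 1: $\theta$ has a right derivative at $0$.* Let $0<v'\le v$, and let $J$ be the transform of $f^2(g_v-1)(g_{v'}-1)$. We have $1/f=\pi(1+y^2)$ and $g_vg_{v'}=g_{v+v'}$. So lemma 4.1 gives, near $u=1$, both $J=O(v^{2\gamma})$ and
$$\pi(J-J'')(u)=iue^{-u}\left\{\theta\left(\tfrac{v+v'}u\right)-\theta\left(\tfrac vu\right)-\theta\left(\tfrac{v'}u\right)\right\}+O(v^{2\gamma}).$$
Divide by $iue^{-u}$ and integrate against a smooth probability bump of width $h=v^{1/4}$ at $u=1$. After two integrations by parts, the left side is $O(v^{2\gamma}h^{-2})=O(v^{13/10})$. By lemma 4.1(a), the expression in braces varies over the bump by $O((vh)^\gamma)=O(v^{9/8})$. Hence
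$$\theta(v+v')-\theta(v)-\theta(v')=O(v^{9/8}).$$
As in Hyers [8], the limit $\lim_n2^n\theta(2^{-n}v)$ exists, is continuous and additive, and differs from $\theta(v)$ by $O(v^{9/8})$. Thus $\theta(v)=\theta_*v+O(v^{9/8})$ for some $\theta_*\in\mathbb C$.

*Step 2: approximation by Pick functions.* The bounded functions $F_v=(g_v-1)/(iv)$ have $\operatorname{Im}F_v\ge0$ and converge pointwise to $F$. Put
$$d_v(u)=\widehat{fF_v}(u)-\theta_*e^{-u}.$$
On $[0,v/\varepsilon_1]$ we have $|d_v|\le Cv^{\gamma-1}$. Beyond that point, lemma 4.1(b) and Step 1 apply. Together they give $d_v\to0$ in $L^1(0,\infty)$. Also
$$\operatorname{Im}d_v(0)=v^{-1}E(1-\cos vV)-\operatorname{Im}\theta_*$$
is bounded, by the tail bound on $V$.

Identify $L^2(f)$ with $L^2$ of the circle by the Cayley map. Split $F_v=H_v+\rho_v$, where $H_v$ and $\rho_v$ lie in the corresponding Hardy spaces of the upper and lower half-planes and $\rho_v(-i)=0$. For $\operatorname{Im}z<0$, Cauchy's formula gives
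$$\begin{aligned}\rho_v(z)&=-\frac1{2\pi i}\int(F_v(y)-\theta_*)\left(\frac1{y-z}-\frac1{y+i}\right)dy\\&=\frac i2(z+i)\left\{d_v(0)-i(z-i)\int_0^\infty e^{-iuz}d_v(u)\,du\right\}.\end{aligned}$$
So $\rho_v(y)=\frac i2d_v(0)(y+i)+o(1)$ on the real line.

The function $\Phi_v=H_v-\overline{\rho_v}$ lies in the upper Hardy space, and its imaginary part on the line is $\operatorname{Im}F_v\ge0$. It is therefore a Pick function, and
$$F_v(y)=\Phi_v(y)+2\operatorname{Re}\rho_v(y)=\Phi_v(y)-y\operatorname{Im}d_v(0)-\operatorname{Re}d_v(0)+o(1).$$
For a large constant $b'$, the function $F(y)+b'y$ is thus an a.e. limit of Pick functions. The map $\Phi\mapsto(\Phi-i)/(\Phi+i)$ sends these into the unit ball of $H^\infty$, which is closed under a.e. convergence. Hence $F(y)+b'y$ is a Pick function. $\square$

The next lemma deals with a negative slope.

**Lemma 5.2** *Let $F(z)=F_0(z)-az$, where $a>0$ and $F_0$ is a Pick function of slope zero. Let $U\sim\mathrm C(\zeta)$, and let $X$ have law $\mathrm C(F(U))$ given $U$. Then $X$ is Cauchy only if $F_0$ is constant. Moreover, for every real $x$,*

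$$\lim_{\eta\to\infty}\eta\,\{E\log|X+x+i\eta|-\log\eta\}=a\operatorname{Im}\zeta+\operatorname{Im}F_0(\zeta). \tag{5.2}$$

**Proof of lemma 5.2.** By affine changes we may take $\zeta=i$ and $x=0$. Let $z\in\mathbb H\setminus\{i\}$ satisfy $\operatorname{Im}F(z)<0$. Such points form a nonempty open set.

The function $M(y)=(F_0(y)-F(z))/a$ maps $\mathbb H$ into itself, fixes $z$, and is not the identity. By Schwarz's lemma,
$$\frac{M(y)-z}{M(y)-\bar z}=\omega(y)\frac{y-z}{y-\bar z},\qquad|\omega|\le1,\quad\omega\not\equiv1.$$
Rearranging,
$$\frac{F(y)-F(z)}{y-z}=\frac{a(\omega(y)-1)(M(y)-\bar z)}{z-\bar z}.$$
This is a constant times a product of two nonzero Pick functions, so it is outer. Also $E\log|U-z|=\log|z+i|$. Consequently

$$E\log|X-F(z)|=E\log|F(U)-F(z)|=\log\left|(F(z)-F(i))\frac{z+i}{z-i}\right|. \tag{5.3}$$

If $X\sim\mathrm C(\zeta')$, the left side is $\log|F(z)-\zeta'|$. Then
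$$(F(z)-\zeta')(z-i)=\nu\,(F(z)-F(i))(z+i)$$
on $\mathbb H$, for a constant $\nu$. Letting $z\to i\infty$ gives $\nu=1$. Solving for $F$ shows that it is affine, so $F_0$ is constant.

For large $\eta$, Rouché's theorem gives a solution $z\sim i\eta/a$ of $F(z)=-i\eta$. At this point (5.3) equals $\log\eta+(\operatorname{Im}F(i)+2a+o(1))/\eta$. This proves (5.2). $\square$

### 5.2 The characterization

Take $Z\sim\mathrm C(i)$ and put $\zeta_t=\mu_t+i\sigma_t$. Call $F:\mathbb R\to\mathbb H$ *admissible* if, almost everywhere,

(i) $F$ is a Pick function, or

(ii) $F(y)=c_0+by$ with $c_0\in\mathbb H$ and $b<0$.

Define forecasts $z_t(w)$ by induction on the length of $w$, starting from $z_t(w_1)=w_1\zeta_{t+1}$. Let $F$ be $z_t(w)$ regarded as a function of $Y_t$, with the earlier past fixed. If $F$ is admissible, put

$$z_{t-1}(\lambda,w)=\begin{cases}\lambda\zeta_t+F(\zeta_t)&\text{in case (i),}\\ c_0+(\lambda+b)\mu_t+i|\lambda+b|\sigma_t&\text{in case (ii).}\end{cases} \tag{5.4}$$

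**Theorem 5.1** *Assume (A1)–(A3), no covariates and $E|Z|^{1/2}<\infty$. The model is horizon consistent if and only if $Z$ is Cauchy and, with $Z$ standardized, every function $F$ met in (5.4) is admissible for almost every past. In that case $L_t(w)$ has law $\mathrm C(z_t(w))$ given $\mathcal F_t$.*

**Proof of theorem 5.1.** Suppose $L_1(w)$ has conditional law $\mathrm C(z_1(w))$ and its function $F$ is admissible. Then $L_0(\lambda,w)$ has conditional law $\mathrm C(z_0(\lambda,w))$. This follows from (5.1) in case (i), and by adding independent Cauchy variables in case (ii). Induction proves sufficiency.

Conversely, assume horizon consistency. By theorem 4.1, $Z$ is Cauchy. By the same induction, it is enough to show that $F$ is admissible whenever $L_1(w)$ is conditionally Cauchy.

As in the proof of theorem 4.1, $L_1(w)$ is a perturbation of $Y_1$ for almost every past. Lemma 5.1 gives $F=F_0+by$, with $F_0$ and $b$ depending on the past. Put $\lambda_0=\max(-b,0)$ if $F_0$ is nonconstant, and $\lambda_0=0$ otherwise. We must show that $\lambda_0=0$.

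By (5.1) and lemma 5.2, the conditional law of $L_0(\lambda,w)$ fails to be Cauchy exactly when $\lambda<\lambda_0$. For each rational $\lambda\ge0$, its type does not depend on the past. Hence $\lambda_0$ is a.s. constant.

Suppose $\lambda_0>0$ and take $0\le\lambda<\lambda_0$. By lemma 3.1, the scale $s(\lambda,w)$ is constant, so the conditional laws are translates of each other. By (5.2),
$$(\lambda_0-\lambda)\sigma_1+\operatorname{Im}F_0(\zeta_1)$$
is then a.s. constant. Subtracting this for two values of $\lambda$ makes $\sigma_1$ constant, contrary to (A2). $\square$

### 5.3 T-period Value-at-Risk in the model of order one

Consider
$$Y_t=\mu(Y_{t-1})+\sigma(Y_{t-1})Z_t,\qquad\sigma>0. \tag{5.5}$$
Write $\Phi=\mu+i\sigma$, and let $\Phi^j$ denote the $j$-th iterate.

**Theorem 5.2** *(a) Suppose (5.5) satisfies (A1)–(A3) without covariates, and $E|Z|^{1/2}<\infty$. It is horizon consistent if and only if $Z$ is Cauchy and, with $Z$ standardized, $\Phi$ is a Pick function.*

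*(b) Let $Z\sim\mathrm C(i)$ and let $\Phi$ be a Pick function. For every schedule $w$ and level $\varphi\in(0,1)$, the conditional $\varphi$-quantile of $L_0(w)$ given $Y_0=x$ is*

$$\sum_jw_j\left\{\operatorname{Re}\Phi^j(x)+\operatorname{Im}\Phi^j(x)\tan\big(\pi(\varphi-\tfrac12)\big)\right\}. \tag{5.6}$$

*A stationary law exists if and only if $\Phi$ has a fixed point $\zeta_*\in\mathbb H$. It is then $\mathrm C(\zeta_*)$, and the stationary chain is strongly mixing.*

*(c) Every measurable $\sigma$ with $\inf\sigma>0$ and $\int\sigma(y)(1+y^2)^{-1}dy<\infty$ is the scale function of a stationary, strongly mixing, horizon consistent model (5.5).*

**Proof of theorem 5.2.** For necessity in (a), theorem 5.1 says that $\Phi$ is admissible, and (A2) excludes case (ii).

If $\Phi$ is a Pick function, so is $\sum_jw_j\Phi^j$. Induction with (5.1) shows that $L_0(w)$ has conditional law $\mathrm C(\sum_jw_j\Phi^j(x))$. This gives sufficiency in (a) and formula (5.6).

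The boundary values of $\Phi$ are not real, so $\Phi$ is not an automorphism of $\mathbb H$. By the Denjoy–Wolff theorem [19], its iterates converge to the fixed point if there is one. Otherwise they converge to a point of $\mathbb R\cup\{\infty\}$.

In the first case, $\mathrm C(\zeta_*)$ is invariant by (5.1), and the transition laws $\mathrm C(\Phi^j(x))$ converge to it in total variation. This implies strong mixing. In the second case the transition laws concentrate at one point or escape to infinity. That excludes a stationary law, since such a law would have a density.

For (c), put
$$\Phi(z)=\frac1\pi\int\left(\frac1{t-z}-\frac t{1+t^2}\right)\sigma(t)\,dt.$$
This is a Pick function of slope zero with boundary imaginary part $\sigma$. Let $\mu$ be its boundary real part. The iterates cannot tend to a real point, because $\operatorname{Im}\Phi\ge\inf\sigma$. They cannot tend to infinity, because Wolff's lemma would then give $\operatorname{Im}\Phi(z)\ge\operatorname{Im}z$, contrary to slope zero. So $\Phi$ has a fixed point, and (b) applies. $\square$

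### 5.4 Parametric example and extension

For $\omega,k>0$, the function $\Phi(z)=i\omega+ik\sqrt{-2iz}$ gives
$$Y_t=k\operatorname{sgn}(Y_{t-1})|Y_{t-1}|^{1/2}+\left(\omega+k|Y_{t-1}|^{1/2}\right)Z_t.$$
Large moves of either sign raise the next scale, as in an ARCH model, and (5.6) is exact at every horizon.

More lags and GARCH-type feedback are possible. Let
$$\zeta_{t+1}=\Phi(Y_t,\dots,Y_{t-d+1},\zeta_t),$$
where $\Phi:(\mathbb H\cup\mathbb R)^d\times\mathbb H\to\mathbb H$ is continuous, and holomorphic in the interior. Recursion (5.4) preserves this class of functions. So every stationary solution with standard Cauchy innovations is horizon consistent.

### 5.5 Conclusion

Among stationary models driven by their own past, with trivial remote past and an innovation moment of order $1/2$, time-varying volatility and horizon consistency coexist only for Cauchy innovations. In the stationary Pick models of order one, the iterates in (5.6) converge geometrically. The $T$-period Value-at-Risk is therefore $T$ times the unconditional one-period Value-at-Risk plus a term bounded in $T$. The root of time factor thus multiplies the long-run scale, and the current state enters only through the bounded term.
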